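\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[margin=1in]{geometry}
\declaretheorem{theorem}
\newtheorem{definition}{Definition}
\newcommand{\K}{\mathbf{K}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Jac}{\operatorname{Jac}}

\begin{document}

\title{\bf The Worst-Case Spectrum of Distance Substitution Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Applying a function $\varphi$ to pairwise distances is a standard way to run kernel methods on non-Euclidean data. The resulting matrix is often indefinite, and is then repaired by shifting, clipping or flipping its spectrum. We determine how indefinite it can be when the distances are only known to form a metric. For every $\varphi$ and every even $n\geq4$, we express the worst-case smallest eigenvalue over $n$-point metric spaces exactly as an optimization over one triangle. This characterizes the functions that give a valid kernel on all such spaces. For odd $n$ and bounded $\varphi$, the same formula is accurate to $O(1/n)$. For continuous decreasing similarities we also find the exact leading constant of the worst-case sum of negative eigenvalues, and hence of the $n^{-1/4}$ Rademacher complexity of the flipped kernel. The worst-case clipping error is determined asymptotically within a factor of five.
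\end{abstract}

\section{Introduction}

Strings, graphs, shapes and distributions often come with a natural metric but no natural inner product. A distance substitution kernel inserts that metric into a radial profile such as the Gaussian or the Laplace function \cite{HB}. Such similarities are used in classification \cite{Chen}, clustering \cite{Roth} and two-sample testing \cite{Sejdinovic}. They are frequently indefinite \cite{Feragen,Zaefferer}, in which case training may lose convexity and a squared discrepancy between distributions may be negative. The usual remedies modify the spectrum \cite{Chen} or work in a Kre\u{\i}n space \cite{Ong}, and the cost of each remedy is governed by the negative eigenvalues.

The problem is the following. Given a function $\varphi$ and a sample size $n$, how negative can the spectrum of
\begin{align*}
\K=\big[\varphi(d(x_i,x_j))\big]_{i,j=1}^{n}
\end{align*}
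be as $d$ ranges over all metrics? In particular, for which $\varphi$ is $\K$ always positive semidefinite? Schoenberg answered the second question for Hilbert space \cite{Schoenberg}. For arbitrary $n$-point metrics, earlier work concerns powers of the distance \cite{Blumenthal,DM,Faver}, bounds that ignore the triangle inequality \cite{Constantine,Zhan,KM}, or numerical searches for indefinite examples \cite{Zaefferer}. We know of no published value of the worst-case eigenvalue for general $n$, even for the Laplace or the Gaussian profile.

We give a formula for the worst-case smallest eigenvalue that needs no continuity, monotonicity or sign condition on $\varphi$. It is exact for even $n$, and for bounded $\varphi$ it is within $O(1/n)$ for odd $n$, while the eigenvalue itself is typically of order $n$. We then determine the worst-case sum of the negative eigenvalues asymptotically. This takes a different method and has different extremal spaces. For the Laplace profile the two answers are
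\begin{align*}
-\frac{(n-4)^2}{8(n-2)}\quad(n\text{ even})\qquad\text{and}\qquad-\Big(\frac{1}{6\sqrt6}+o(1)\Big)n^{3/2}.
\end{align*}
Finally, an explicit positive semidefinite approximation of $\K$ controls the individual negative eigenvalues. Section~\ref{sec:ex} evaluates the formulas on common kernels, and proofs are deferred to the appendix.

\section{Background}

\subsection*{Distance Substitution Kernels and Their Repairs}

Throughout, $n\geq4$, and an $n$-point metric space has $n$ distinct points. We write $\I$ for the identity and $\J$ for the all-ones matrix. The eigenvalues of a symmetric matrix $\K$ are $\lambda_1(\K)\leq\cdots\leq\lambda_n(\K)$. Its smallest centered eigenvalue $\lambda^{\circ}(\K)$ is the minimum of $a^T\K a$ over unit vectors with $\sum_ia_i=0$. A symmetric matrix $\mathbf D$ with zero diagonal has negative type when $\lambda^{\circ}(-\mathbf D)\geq0$.

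\begin{definition}
A profile is any function $\varphi:[0,\infty)\to\mathbb R$. It is a similarity profile when $0\leq\varphi\leq\varphi(0)$. Its worst-case eigenvalues are
\begin{align*}
\Lambda_n(\varphi)=\inf_d\lambda_1(\K),\qquad \Lambda_n^{\circ}(\varphi)=\inf_d\lambda^{\circ}(\K),
\end{align*}
where $d$ ranges over all $n$-point metrics and $\K=[\varphi(d(x_i,x_j))]$. The value $-\infty$ is allowed.
\end{definition}

Rescaling a metric gives a metric, so these quantities do not depend on the bandwidth.

There are three standard repairs of an indefinite $\K$ \cite{Chen}. \emph{Shifting} adds a ridge $c\I$, and $c$ suffices for every metric exactly when $c\geq-\Lambda_n$. For methods that center the data, the requirement is $c\geq-\Lambda^{\circ}_n$. \emph{Clipping} sets the negative eigenvalues to zero, which gives the nearest positive semidefinite matrix in the Frobenius norm $\|\cdot\|_F$. \emph{Flipping} replaces $\K$ by $|\K|=(\K^2)^{1/2}$, the sample version of the Hilbert norm used in Kre\u{\i}n space learning \cite{Ong}. The unit ball of the flipped kernel has empirical Rademacher complexity
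\begin{align*}
\mathcal R(\K)=\tfrac1n\,E\big[(\xi^T|\K|\xi)^{1/2}\big],\qquad \xi\text{ uniform on }\{-1,1\}^n.
\end{align*}

\subsection*{Earlier Bounds}

The closest work is that of Deza and Maehara \cite{DM} on the family $\varphi(r)=-r^p$. They showed that $d^p$ has negative type on every $n$-point metric space when $p\leq\log_2\frac{n}{n-1}$. They also found the best exponent for six points, extending Blumenthal's four-point theorem \cite{Blumenthal}, and conjectured its general value; see also \cite[Remark 3.7]{Faver}. These results concern the sign of $\Lambda_n^{\circ}$ for one family of profiles.

If the triangle inequality is ignored, a symmetric matrix with unit diagonal and entries in $[0,1]$ satisfies $\lambda_1\geq1-n/2$ \cite{Constantine,Zhan}. It also satisfies $\tr|\K|\leq(\frac12+o(1))n^{3/2}$, by the bound on graph energy \cite{KM} and convexity. Neither bound depends on the shape of the profile. At the other extreme, a nonincreasing similarity profile of an ultrametric is always positive semidefinite \cite{Kriege}.

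\section{Main Results}

We start with an eigenvalue bound for general matrices, and show that it is attained on metric spaces. We then turn to the rest of the negative spectrum.

\subsection{The Three-Point Bound}

\begin{definition}
Let $\K$ be symmetric and let $m\geq2$. Any three distinct indices determine three off-diagonal entries $\alpha\geq\beta\geq\gamma$. Let $\tau_m(\K)$ be the maximum of $\alpha+(m-1)(\beta-\gamma)$ over all such triples. Also let $m_n=2\lfloor n^2/4\rfloor/n$, which is $n/2$ for even $n$ and $n/2-1/(2n)$ for odd $n$.
\end{definition}

\begin{restatable}{theorem}{thmA}\label{thm1}
Let $\K$ be a symmetric $n\times n$ matrix with constant diagonal $\kappa$ and smallest off-diagonal entry $\kappa_{\min}$. Then
\begin{align*}
\lambda_1(\K)\geq\kappa-\max\{\tau_{n/2}(\K),\,-(n-1)\kappa_{\min}\},\qquad
\lambda^{\circ}(\K)\geq\kappa-\tau_{m_n}(\K).
\end{align*}
\end{restatable}

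The theorem contains the bound $1-n/2$ above, and also the ultrametric case, where $\beta=\gamma$ in every triple. In terms of distances, the hypothesis $\tau_m\leq\kappa$ is Zolotov's small rough angles condition; see \cite{DT}. The proof cancels positive against negative weights, closest pair first, as in greedy matching \cite{RT}. It tracks the quadratic form of the largest distance minus the distance. This transformation is taken from Shen and Vogelstein \cite{SV}, along with the fact that centering removes the added constant.

\subsection{The Smallest Eigenvalue}

\begin{definition}
Let $T$ be the set of $(r,s,t)\in(0,\infty)^3$ with $|s-t|\leq r\leq s+t$ and $t\leq2s$. Define
\begin{align*}
A_m(\varphi)=\sup_{(r,s,t)\in T}\big\{\varphi(r)+(m-1)(\varphi(s)-\varphi(t))\big\},\qquad
\Delta(\varphi)=\sup_{0<t\leq2s}\{\varphi(s)-\varphi(t)\}.
\end{align*}
\end{definition}

For nonincreasing $\varphi$ we have $\Delta=\sup_{r>0}\{\varphi(r)-\varphi(2r)\}$. In that case, replacing $r$ by $\min(r,s)$ and then $t$ by $r+s$ shows that
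\begin{align}\label{eq:mono}
A_m(\varphi)=\sup_{0<r\leq s}\big\{\varphi(r)+(m-1)(\varphi(s)-\varphi(r+s))\big\}.
\end{align}
If $\varphi$ is also convex, one may further take $s=r$.

\begin{restatable}{theorem}{thmB}\label{thm2}
For every profile $\varphi$ and every even $n$,
\begin{align*}
\Lambda_n(\varphi)&=\varphi(0)-\max\Big\{A_{n/2}(\varphi),\ -(n-1)\inf_{r>0}\varphi(r)\Big\},\\
\Lambda_n^{\circ}(\varphi)&=\varphi(0)-A_{n/2}(\varphi).
\end{align*}
For odd $n$ the right sides are lower bounds, and if $\varphi$ is bounded they are within $(\sup\varphi-\inf\varphi)/n$ of the left sides. If $\varphi$ is convex and nonincreasing, then $\Lambda_n^{\circ}(\varphi)=\varphi(0)-A_{m_n}(\varphi)$ for every $n$.
\end{restatable}

An optimization over $\binom n2$ distances and an eigenvector thus reduces to one over three numbers. The spaces that give the infimum are either equilateral, or consist of two equilateral halves joined by a matching. Asking that the formula be nonnegative gives the analogue of Schoenberg's theorem for $n$-point metric spaces.

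\begin{restatable}{theorem}{thmC}\label{thm3}
Let $n$ be even. A profile $\varphi$ gives a positive semidefinite matrix on every $n$-point metric space if and only if
\begin{enumerate}
\item[(i)] $(n/2-1)(\varphi(s)-\varphi(t))\leq\varphi(0)-\varphi(r)$ for all $(r,s,t)\in T$, and
\item[(ii)] $\varphi(r)\geq-\varphi(0)/(n-1)$ for all $r>0$.
\end{enumerate}
For a function $f$ with $f(0)=0$, write $\mathbf D=[f(d(x_i,x_j))]$. The following are equivalent:
\begin{enumerate}
\item[(a)] $-f$ satisfies (i);
\item[(b)] $\mathbf D$ has negative type for every $n$-point metric;
\item[(c)] $\max(\mathbf D)\J-\mathbf D$ is positive semidefinite for every $n$-point metric.
\end{enumerate}
\end{restatable}

For odd $n$, conditions (i) and (ii) are sufficient, and the same conditions for $n-1$ are necessary. We do not have an exact characterization in that case.

The quantifier over metrics matters in (b) and (c). For a single metric, negative type does not make $\max(\mathbf D)\J-\mathbf D$ positive semidefinite, contrary to \cite[Theorem 2(4)]{SV}. The star with five leaves is a tree metric and so has negative type, yet $2\J-\mathbf D$ has the eigenvalue $2-\sqrt5$.

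There is also a population version. For independent $X,X'\sim\mu$ and $Y,Y'\sim\nu$, the squared maximum mean discrepancy is
\begin{align*}
\mathrm{MMD}^2_\varphi(\mu,\nu)=E\varphi(d(X,X'))+E\varphi(d(Y,Y'))-2E\varphi(d(X,Y)).
\end{align*}

\begin{restatable}{theorem}{thmD}\label{thm4}
Let $\varphi$ be a Borel similarity profile. The infimum of $\mathrm{MMD}^2_\varphi(\mu,\nu)$ over all separable metric spaces and all Borel probability measures $\mu,\nu$ equals $-2\Delta(\varphi)$.
\end{restatable}

\subsection{The Sum of the Negative Eigenvalues}

The negative eigenvalues of $\K$ sum to $(n\varphi(0)-\tr|\K|)/2$, so it suffices to study $\tr|\K|$.

\begin{restatable}{theorem}{thmE}\label{thm5}
Let $\varphi$ be a continuous nonincreasing similarity profile, and let
\begin{align*}
B(\varphi)=\sup_{0<s\leq t\leq2s}\Big\{\big(\varphi(s)-\varphi(s+t)\big)^2+\big(\varphi(t)-\varphi(2s)\big)^2\Big\}.
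\end{align*}
As $n\to\infty$, with suprema over all $n$-point metrics,
\begin{align*}
\sup_d\,\tr|\K|=\big((B/8)^{1/2}+o(1)\big)n^{3/2},\qquad
\sup_d\,\mathcal R(\K)=\big((B/8)^{1/4}+o(1)\big)n^{-1/4}.
\end{align*}
\end{restatable}

The constant $B$ is positive unless $\varphi$ is constant. A bounded positive semidefinite kernel has Rademacher complexity $O(n^{-1/2})$, so every nonconstant profile in the theorem loses that rate under flipping in the worst case.

The upper bound combines the regularity lemma with an edge-deletion argument in the style of Mantel's theorem. Mubayi and Terry \cite{MT} used regularity and a weighted extremal problem in a similar way to count finite metric spaces. The lower bound uses sign matrices with flat spectrum, as is usual for graph energy \cite{KM}.

\subsection{The Clipping Error and the Remaining Eigenvalues}

\begin{definition}
On a finite metric space, let $V(x,t)$ be the closed ball of radius $t$ about $x$, and let
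\begin{align*}
\Jac_t(x,y)=\frac{|V(x,t)\cap V(y,t)|}{|V(x,t)\cup V(y,t)|}.
\end{align*}
For a similarity profile, put $\psi(r)=\sup_{s\geq r}\varphi(s)$ and $c_i=\psi(2^{i-1})-\psi(2^i)$. The ball overlap kernel is
\begin{align*}
\hat\K_{xy}=\psi(\infty)+\sum_{i\in\mathbb Z}c_i\Jac_{2^i}(x,y)+\big(\varphi(0)-\psi(0+)\big)1_{x=y},
\end{align*}
where $\psi(0+)$ and $\psi(\infty)$ denote limits.
\end{definition}

\begin{restatable}{theorem}{thmF}\label{thm6}
Let $\varphi$ be a similarity profile. On every $n$-point metric space, $\hat\K$ is positive semidefinite and
\begin{align*}
\|\K-\hat\K\|_F\leq\tfrac52\Delta n,\qquad \lambda_j(\K)\geq-\frac{5\Delta n}{2\sqrt j}\quad\text{for all }j.
\end{align*}
If $\varphi$ is nonincreasing and $j\leq n/4$, then $\inf_d\lambda_j(\K)\leq\varphi(0)-\Delta n/(8\sqrt j)$.
\end{restatable}

By Theorem~\ref{thm2}, the worst-case clipping error is at least $\Delta n/2-O(1)$. Theorem~\ref{thm6} therefore determines it within an asymptotic factor of five. We leave the exact constant open.

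The proof uses min-wise hashing \cite{Broder} and the telescoping of ball volumes familiar from tree embeddings \cite{FRT}. A bound of the same order, with an unspecified constant, can also be obtained from the ultrametric embeddings of \cite{ABN}.

\section{Examples}\label{sec:ex}

\subsection{Common Kernels}

Table~\ref{table1} evaluates Theorem~\ref{thm2}. Write $m=n/2$. The Laplace and triangular profiles are convex, so $A_m=\sup_r\{m\varphi(r)-(m-1)\varphi(2r)\}$, a problem in one variable. The threshold profile is immediate from \eqref{eq:mono}.

The Gaussian profile also has its maximum in \eqref{eq:mono} on the line $s=r$. The objective equals $1$ at $r=0$, is at most $1+o(1)$ as $s\to\infty$, and exceeds $1$ for small $r=s$. So the maximum is attained with $r>0$. Put $h(x)=xe^{-x^2}$. A critical point with $r<s$ would satisfy $h(s)=h(r+s)$ and $h(r)=(m-1)h(s)$. The first equation places $s$ below the mode of $h$. Then $h(r)<h(s)$, which contradicts the second.

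\begin{table}[ht]
\centering
\caption{Worst-case smallest eigenvalue for even $n$, at any bandwidth.}\label{table1}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l||c|c|c|c|}
\hline
Profile & $\varphi(r)$ & $\Delta$ & $\Lambda_n$ & $\Lambda_{100}$\\
\hline
Laplace & $e^{-r}$ & $1/4$ & $-\frac{(n-4)^2}{8(n-2)}$ & $-11.76$\\
Gaussian & $e^{-r^2}$ & $3\cdot4^{-4/3}$ & $1-\frac{3n}{8}\big(\frac{n}{4n-8}\big)^{1/3}$ & $-22.78$\\
Triangular & $(1-r)_+$ & $1/2$ & $1-n/4$ & $-24$\\
Threshold & $1_{r\leq1}$ & $1$ & $1-n/2$ & $-49$\\
\hline
\end{tabular}
\end{table}

For $\varphi(r)=-r^p$ with $0<p\leq1$, the last part of Theorem~\ref{thm2} gives $\Lambda_n^{\circ}\geq0$ exactly when $2^p\leq m_n/(m_n-1)$. This special case agrees with the exponent conjectured in \cite{DM}.

\subsection{The Extremal Spaces}

Scaled complete bipartite graphs give every value in Table~\ref{table1}, but they do not suffice in general. For $\varphi=1_{r\leq3}+\frac12 1_{r\leq1}$, the triangle $(r,s,t)=(1,3,4)$ gives $\Lambda_n=1-n/2$. On any scaled complete bipartite graph, Theorem~\ref{thm1} gives $\lambda_1\geq\frac32-n/2$.

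The sum of the negative eigenvalues behaves differently even for the Laplace profile. With $u=e^{-s}$ and $v=e^{-t}\in[u^2,u]$, the objective in $B$ is $(u-uv)^2+(v-u^2)^2$. This is convex in $v$. The endpoint $v=u$ gives at most $1/8$, and the endpoint $v=u^2$ gives $\max_u(u-u^3)^2=4/27$. Hence $B=4/27$ and $\sup_d\tr|\K|\sim n^{3/2}/(3\sqrt6)$. The extremal space in the proof has two halves, with distance $2s$ within each half and a pseudorandom mixture of $s$ and $3s$ between them.

\clearpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}

\thmA*
\begin{proof}
Fix $m\geq2$ and $c\geq\tau_m(\K)$. Let $\mathbf M=\K+(c-\kappa)\I$ and $\rho=c\J-\mathbf M$. Then $\rho$ is nonnegative with zero diagonal, and its largest entry is $D=c-\kappa_{\min}$. If three distinct indices have $\rho$-values $u\leq v\leq w$, then $c\geq\tau_m(\K)$ gives $w-v\leq u/(m-1)$.

For $0\leq u\leq D$, let $g(u)=\min\{mu/(m-1),D\}$. This function is nondecreasing and satisfies $g(u)-u\leq g(u)/m$. We claim that if $x\neq y$, $z\neq y$ and $\rho_{yz}\geq\rho_{xy}=u$, then
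\begin{align}\label{eq:local}
\rho_{yz}-\rho_{xz}\geq g(u)\big(1_{z=x}-1/m\big).
\end{align}
For $z=x$ this reads $u\geq g(u)-g(u)/m$. For $z\neq x$ it is trivial unless $\rho_{xz}>\rho_{yz}$, and in that case
\begin{align*}
\rho_{xz}-\rho_{yz}\leq\min\{u/(m-1),\,D-u\}=g(u)-u\leq g(u)/m.
\end{align*}

For $b\in\mathbb R^n$ with positive and negative parts $b^+$ and $b^-$, define
\begin{align*}
Q(b)=b^T(D\J-\rho)b,\qquad\Psi(b)=\|b\|_2^2-\tfrac2m\|b^+\|_1\|b^-\|_1.
\end{align*}
Given $a\in\mathbb R^n$, set $a^0=a$ and iterate as follows. If $a^{k-1}$ has entries of both signs, choose $x,y$ with $a^{k-1}_x>0>a^{k-1}_y$ that minimize $\rho_{xy}$. With $e_x$ denoting a coordinate vector, set
\begin{align*}
f=\min\{a^{k-1}_x,-a^{k-1}_y\},\qquad a^k=a^{k-1}-f(e_x-e_y),\qquad g_k=g(\rho_{xy}).
\end{align*}
Each step preserves the sum of the entries, reverses no sign, and shrinks the support. So the process stops at a vector $a^N$ without entries of opposite signs. The set of available pairs only shrinks, so $g_1\leq\cdots\leq g_N\leq D$.

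Consider step $k$, and let $b=(a^{k-1}+a^k)/2$, which has the same signs as $a^{k-1}$. By the choice of the pair, $\rho_{yz}\geq\rho_{xy}$ when $b_z>0$, and $\rho_{xz}\geq\rho_{xy}$ when $b_z<0$. Apply \eqref{eq:local} in the first case, and \eqref{eq:local} with $x,y$ exchanged in the second. Since $\J(e_x-e_y)=0$,
\begin{align*}
Q(a^{k-1})-Q(a^k)&=2f\sum_zb_z(\rho_{yz}-\rho_{xz})\\
&\geq2fg_k\big(b_x-b_y-\|b\|_1/m\big)
=g_k\big(\Psi(a^{k-1})-\Psi(a^k)\big).
\end{align*}
The matrix $D\J-\rho$ is entrywise nonnegative with diagonal $D$, so $Q(a^N)\geq D\|a^N\|_2^2=D\Psi(a^N)$. Put $g_0=0$ and $g_{N+1}=D$. Summation by parts gives
\begin{align}\label{eq:master}
Q(a)\geq\sum_{k=0}^N(g_{k+1}-g_k)\Psi(a^k),
\end{align}
where the coefficients are nonnegative and sum to $D$. Let $L=\sum_ia_i$, which is also the sum of every $a^k$.

For the first bound, take $m=n/2$ and $c=\max\{\tau_{n/2}(\K),-(n-1)\kappa_{\min}\}$. Every $b$ with sum $L$ satisfies
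\begin{align*}
\Psi(b)\geq\frac{(\|b^+\|_1+\|b^-\|_1)^2-4\|b^+\|_1\|b^-\|_1}{n}=\frac{L^2}{n}.
\end{align*}
By \eqref{eq:master},
\begin{align*}
a^T\mathbf Ma=Q(a)+\kappa_{\min}L^2\geq\Big(\frac Dn+\kappa_{\min}\Big)L^2=\frac{c+(n-1)\kappa_{\min}}{n}L^2\geq0.
\end{align*}
Hence $\lambda_1(\K)\geq\kappa-c$.

For the second bound, take $m=m_n$, $c=\tau_{m_n}(\K)$ and $L=0$. A nonzero $b$ with sum zero has $p\geq1$ positive and $q\geq1$ negative entries, with $p+q\leq n$. Therefore
\begin{align*}
\|b\|_2^2\geq\Big(\frac1p+\frac1q\Big)\|b^+\|_1^2\geq\frac{n}{\lfloor n^2/4\rfloor}\|b^+\|_1^2=\frac{2}{m_n}\|b^+\|_1\|b^-\|_1.
\end{align*}
So every $\Psi(a^k)$ is nonnegative, and $a^T\mathbf Ma=Q(a)\geq0$.
\end{proof}

\thmB*
\begin{proof}
We first show that every metric satisfies
\begin{align}\label{eq:tauA}
\tau_m(\K)\leq A_m(\varphi)\qquad\text{for all }m\geq2.
\end{align}
Label the sides of a triangle so that $\varphi(r)\geq\varphi(s)\geq\varphi(t)$. If $t\leq2s$, then $(r,s,t)\in T$ and there is nothing to prove. Otherwise $r\geq t-s>t/2$, so $(s,r,t)\in T$. Exchanging $r$ and $s$ increases $\varphi(r)+(m-1)(\varphi(s)-\varphi(t))$ by $(m-2)(\varphi(r)-\varphi(s))\geq0$, which proves \eqref{eq:tauA}. All the lower bounds now follow from Theorem~\ref{thm1} and $\tau_{m_n}\leq\tau_{n/2}$.

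For the upper bounds, the equilateral space with side $r$ has the eigenvalue $\varphi(0)+(n-1)\varphi(r)$. Since $\Lambda_n\leq\Lambda_n^{\circ}$, it remains to bound $\Lambda_n^{\circ}$.

Fix $(r,s,t)\in T$, and let $p=\lceil n/2\rceil$ and $q=\lfloor n/2\rfloor$. On the points $x_1,\ldots,x_p,y_1,\ldots,y_q$, define
\begin{align}\label{eq:space}
d(x_i,y_i)=r,\qquad d(x_i,y_j)=s,\qquad d(x_i,x_j)=d(y_i,y_j)=t\qquad(i\neq j).
\end{align}
Every triangle has sides $(t,t,t)$, $(s,s,t)$ or $(r,s,t)$, so $d$ is a metric. Let $a$ equal $1/p$ on each $x_i$ and $-1/q$ on each $y_j$. Then $a$ has sum zero, $\|a\|_2^2=2/m_n$, and
\begin{align}\label{eq:ray}
\frac{a^T\K a}{\|a\|_2^2}=\varphi(0)-\varphi(t)-m_n\big(\varphi(s)-\varphi(t)\big)-\frac{2q}{n}\big(\varphi(r)-\varphi(s)\big).
\end{align}
For even $n$ this equals $\varphi(0)-\varphi(r)-(n/2-1)(\varphi(s)-\varphi(t))$. For odd $n$ it equals the same expression plus
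\begin{align*}
\frac1n\Big(\varphi(r)-\frac{\varphi(s)+\varphi(t)}2\Big)\leq\frac{\sup\varphi-\inf\varphi}{n}.
\end{align*}
Taking the infimum over $T$ proves the first two assertions.

Finally, for $s=r$ and $t=2r$, the right side of \eqref{eq:ray} is $\varphi(0)-\varphi(r)-(m_n-1)(\varphi(r)-\varphi(2r))$. When $\varphi$ is convex and nonincreasing, its infimum over $r$ is $\varphi(0)-A_{m_n}(\varphi)$ by \eqref{eq:mono}.
\end{proof}

\thmC*
\begin{proof}
By Theorem~\ref{thm2}, conditions (i) and (ii) together say that $\Lambda_n(\varphi)\geq0$, and (i) alone says that $\Lambda_n^{\circ}(\varphi)\geq0$. This proves the first assertion and the equivalence of (a) and (b). Restricting to vectors with sum zero shows that (c) implies (b).

Now assume (a), so that $A_{n/2}(-f)\leq0$. The matrix $\K=\max(\mathbf D)\J-\mathbf D$ has diagonal $\kappa=\max(\mathbf D)\geq0$ and $\kappa_{\min}\geq0$. By \eqref{eq:tauA}, $\tau_{n/2}(\K)=\kappa+\tau_{n/2}(-\mathbf D)\leq\kappa$. Theorem~\ref{thm1} then gives (c).
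\end{proof}

\thmD*
\begin{proof}
Draw $k\geq2$ independent points from each of $\mu$ and $\nu$, and form their $2k\times2k$ matrix $\K$. A triple of distinct points contributes at most $A_k(\varphi)\leq\varphi(0)+(k-1)\Delta$ to $\tau_k(\K)$. A triple with a repeated point has entries $\varphi(0),v,v$ with $v\leq\varphi(0)$, and contributes $\varphi(0)$. By Theorem~\ref{thm1}, $\lambda^{\circ}(\K)\geq-(k-1)\Delta$.

Let $a$ equal $1/k$ on the first sample and $-1/k$ on the second. Then $a^T\K a\geq-2\Delta$, while $E[a^T\K a]=\mathrm{MMD}^2_\varphi(\mu,\nu)+O(1/k)$. Letting $k\to\infty$ gives the lower bound.

For sharpness, fix $0<t\leq2s$ and use the space \eqref{eq:space} with $r=s$ and $p=q=k$. The uniform measures on its two halves have $\mathrm{MMD}^2_\varphi=-2(\varphi(s)-\varphi(t))+O(1/k)$.
\end{proof}

\thmE*
\begin{proof}
Write $\|\cdot\|_*$ for the nuclear norm, so that $\tr|\K|=\|\K\|_*$. We use the inequality $\|\mathbf M\|_*\leq\sqrt{\operatorname{rank}\mathbf M}\,\|\mathbf M\|_F$. The case $\varphi=0$ is trivial, so by scaling we assume $\varphi(0)=1$.

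\emph{Reduction to finitely many distances.} Fix $\eta>0$. The profile is uniformly continuous and has a limit at infinity. Hence there are $\delta>0$ and an integer $C$, depending only on $\varphi$ and $\eta$, such that $d'=\delta\min\{\lceil d/\delta\rceil,C\}$ satisfies $|\varphi(d')-\varphi(d)|\leq\eta$. Rounding up and truncating preserve the triangle inequality, so $d'$ is a metric. At a cost of $\eta n^{3/2}$ in $\|\K\|_*$, we may assume that $d$ takes at most $C$ positive values. We regard these as edge colors.

\emph{Regularity.} Call two disjoint sets $U,V$ an $\varepsilon$-regular pair if the following holds for every color. Whenever $U'\subseteq U$ and $V'\subseteq V$ satisfy $|U'|\geq\varepsilon|U|$ and $|V'|\geq\varepsilon|V|$, the density of the color between $U'$ and $V'$ is within $\varepsilon$ of its density between $U$ and $V$.

Fix $0<\varepsilon<1/(2C)$. The multicolor regularity lemma \cite{KS} provides $q_1=q_1(\varepsilon,C)$ such that, for all large $n$, the points can be partitioned into $V_0,V_1,\ldots,V_q$ with
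\begin{align*}
1/\varepsilon\leq q\leq q_1,\qquad|V_0|\leq\varepsilon n,\qquad|V_1|=\cdots=|V_q|,
\end{align*}
and with all but at most $\varepsilon q^2$ of the pairs $(V_i,V_j)$, $1\leq i<j\leq q$, being $\varepsilon$-regular.

In a regular pair, call a distance frequent if its density is at least $2\varepsilon$. At least one distance is frequent. Let $l_{ij}$ and $h_{ij}$ be the smallest and largest frequent distances, and put $w_{ij}=\varphi(l_{ij})-\varphi(h_{ij})\in[0,1]$. For an irregular pair, put $w_{ij}=0$.

Suppose the three pairs among $V_i,V_j,V_k$ are regular, and choose a frequent distance in each. All but a $2\varepsilon$ fraction of the points of $V_i$ are at the chosen distances from at least an $\varepsilon$ fraction of $V_j$ and of $V_k$. Between those two neighborhoods, the third chosen distance has density at least $\varepsilon$. So the three distances occur as the sides of a triangle, and in particular
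\begin{align}\label{eq:red}
h_{ik}\leq l_{ij}+l_{jk},\qquad h_{jk}\leq l_{ij}+l_{ik}.
\end{align}

\emph{The extremal count.} Choose a regular pair $(i,j)$ with the smallest $l_{ij}$. Let $k$ be another index such that $(i,k)$ and $(j,k)$ are both regular. By symmetry, assume $s=l_{ik}\leq t=l_{jk}$. Since $l_{ij}\leq s$, \eqref{eq:red} gives $h_{ik}\leq s+t$ and $t\leq h_{jk}\leq2s$. Hence
\begin{align*}
w_{ik}^2+w_{jk}^2\leq\big(\varphi(s)-\varphi(s+t)\big)^2+\big(\varphi(t)-\varphi(2s)\big)^2\leq B.
\end{align*}
If instead $(i,k)$ or $(j,k)$ is irregular, then $w_{ik}^2+w_{jk}^2\leq1$, and we charge this amount to that irregular pair. Also $w_{ij}^2\leq1$.

Delete $i$ and $j$, and repeat until no regular pair remains. Each irregular pair is charged at most once, and $(q-2)+(q-4)+\cdots\leq q^2/4$. Therefore
\begin{align}\label{eq:mantel}
\sum_{i<j}w_{ij}^2\leq Bq^2/4+\varepsilon q^2+q/2.
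\end{align}

\emph{The upper bound.} Let $\mathbf G$ equal $(\varphi(l_{ij})+\varphi(h_{ij}))/2$ on the two blocks of each regular pair, and zero elsewhere. Its rank is at most $q_1$, so $\|\mathbf G\|_*\leq\sqrt{q_1}\,n$.

At a frequent distance in a regular pair, the entry of $\K-\mathbf G$ has absolute value at most $w_{ij}/2$. Every other entry has absolute value at most $1$. These other entries involve $V_0$, a diagonal block, an irregular pair or an infrequent distance, so there are at most $(2\varepsilon+\varepsilon+2\varepsilon+2C\varepsilon)n^2$ of them. By \eqref{eq:mantel},
\begin{align*}
\|\K-\mathbf G\|_F^2\leq\frac{n^2}{2q^2}\sum_{i<j}w_{ij}^2+(5+2C)\varepsilon n^2\leq\big(B/8+(6+2C)\varepsilon\big)n^2.
\end{align*}
It follows that
\begin{align*}
\limsup_{n\to\infty}\ n^{-3/2}\sup_d\|\K\|_*\leq\eta+\big(B/8+(6+2C)\varepsilon\big)^{1/2}.
\end{align*}
Let $\varepsilon\to0$ and then $\eta\to0$.

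\emph{The lower bound.} Fix $0<s\leq t\leq2s$. By the prime number theorem for progressions, there is a prime $p\equiv1\pmod4$ with $p\leq n/2$ and $p\sim n/2$. Take two sets of $p$ points. Any symmetric assignment of distances from $\{t,2s\}$ within the sets, and from $\{s,s+t\}$ between them, is a metric. Indeed, within a set all distances lie in $[t,2t]$. In any other triangle, the two crossing sides have sum at least $2s$ and differ by at most $t$, while the third side lies in $[t,2s]$.

Let $\mathbf S_{xy}$ be the Legendre symbol of $x-y$ modulo $p$. This matrix is symmetric, has entries $\pm1$ off the diagonal, and satisfies $\mathbf S^2=p\I-\J$. Put $\sigma_1=(\varphi(t)-\varphi(2s))/2$ and $\sigma_2=(\varphi(s)-\varphi(s+t))/2$. We can choose the distances so that
\begin{align*}
\K=\mathbf G+\begin{pmatrix}\sigma_1&\sigma_2\\ \sigma_2&-\sigma_1\end{pmatrix}\otimes\mathbf S+\mathbf E.
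\end{align*}
Here $\mathbf G$ is constant on each of the four blocks, $\mathbf E$ is supported on the diagonals of those blocks, and both have bounded entries. Thus $\|\mathbf G\|_*+\|\mathbf E\|_*=O(n)$. The tensor product has $2(p-1)$ singular values equal to $(p(\sigma_1^2+\sigma_2^2))^{1/2}$. Hence
\begin{align*}
\|\K\|_*\geq\Big(\big((\sigma_1^2+\sigma_2^2)/2\big)^{1/2}-o(1)\Big)n^{3/2}.
\end{align*}
Add the remaining $n-2p$ points at distance $3s$ from all others. This gives a metric and cannot decrease the nuclear norm. The supremum of $(\sigma_1^2+\sigma_2^2)/2$ over $s,t$ is $B/8$, which proves the first formula.

\emph{Rademacher complexity.} The variable $Z=\xi^T|\K|\xi$ has mean $\tr|\K|$ and variance at most $2\|\K\|_F^2\leq2n^2$. Therefore
\begin{align*}
\big|E\sqrt Z-\sqrt{EZ}\big|\leq E|Z-EZ|^{1/2}\leq(2n^2)^{1/4}.
\end{align*}
So $\mathcal R(\K)=(\tr|\K|)^{1/2}/n+O(n^{-1/2})$ uniformly in $d$, which proves the second formula.
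\end{proof}

\thmF*
\begin{proof}
Order the points uniformly at random, and map each $x$ to the first point of $V(x,t)$. Then $\Jac_t(x,y)$ is the probability that $x$ and $y$ have the same image, so $\Jac_t$ is positive semidefinite. The coefficients defining $\hat\K$ are nonnegative and sum to $\varphi(0)$. Hence $\hat\K$ is positive semidefinite and has the same diagonal as $\K$.

The definition of $\Delta$ gives, for all $r>0$,
\begin{align*}
\psi(r)\leq\psi(2r)+\Delta,\qquad\psi(r/2)\leq\varphi(r)+\Delta,\qquad\psi(2r)\geq\varphi(r)-\Delta.
\end{align*}
In particular $c_i\leq\Delta$. Fix $x\neq y$, let $r=d(x,y)$, and choose $k\in\mathbb Z$ with $r/2\leq2^k<r$. For $i<k$, the balls of radius $2^i$ about $x$ and $y$ are disjoint. Therefore
\begin{align*}
\hat\K_{xy}\leq\psi(\infty)+\sum_{i\geq k}c_i=\psi(2^{k-1})\leq\psi(r/4)\leq\varphi(r)+2\Delta.
\end{align*}
For the other direction, let $N(t)=|V(x,t)|$. When $i\geq k+2$ we have $2^i\geq2r$, and the triangle inequality gives
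\begin{align*}
1-\Jac_{2^i}(x,y)\leq1-\frac{N(2^i-r)}{N(2^i+r)}\leq\ln\frac{N(2^i+r)}{N(2^i-r)}.
\end{align*}
Since $r\leq2^i-r$ and $2^i+r\leq2^{i+1}-r$, these terms sum to at most $\ln(n/N(r))$. Since also $2^{k+1}<2r$,
\begin{align*}
\hat\K_{xy}\geq\psi(2^{k+1})-\Delta\ln\frac{n}{N(r)}\geq\varphi(r)-\Delta\Big(1+\ln\frac{n}{N(r)}\Big).
\end{align*}
If $y$ is the $i$th point in order of distance from $x$, then $N(r)\geq i$. Thus for every $x$,
\begin{align*}
\sum_y(\K_{xy}-\hat\K_{xy})^2\leq\Delta^2n\int_0^1\max\{2,\,1+\ln(1/v)\}^2\,dv=\Big(4+\frac6e\Big)\Delta^2n\leq\frac{25}{4}\Delta^2n.
\end{align*}
Summing over $x$ gives the Frobenius bound. Clipping gives the nearest positive semidefinite matrix, so the squares of the negative eigenvalues of $\K$ sum to at most $\|\K-\hat\K\|_F^2$. If $\lambda_j<0$, that sum is at least $j\lambda_j^2$, which gives the bound on $\lambda_j$.

For the last assertion, fix $r>0$ and put $\delta=\varphi(r)-\varphi(2r)$. Choose a power of two $q$ with $j<q\leq2j$, and let $b=\lfloor n/(2q)\rfloor\geq n/(4q)$. Let $\mathbf S$ be the Sylvester--Hadamard matrix of order $2q$. It is symmetric and has the eigenvalue $-\sqrt{2q}$ with multiplicity $q$.

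On $2qb$ points, assign distance $r$ or $2r$ to each pair according to whether the corresponding entry of $\mathbf S\otimes\J_b$ is $1$ or $-1$. Put any remaining points at distance $2r$ from all others. All distances lie in $[r,2r]$, so this is a metric. On the first $2qb$ points, $\K$ is the sum of $\frac\delta2\mathbf S\otimes\J_b$, a multiple of $\J$, and a diagonal matrix with entries at most $\varphi(0)$.

In the eigenspace of $\mathbf S\otimes\J_b$ for $-b\sqrt{2q}$, the vectors with sum zero form a subspace of dimension at least $q-1\geq j$. By the Courant--Fischer theorem,
\begin{align*}
\lambda_j(\K)\leq\varphi(0)-\frac\delta2\,b\sqrt{2q}\leq\varphi(0)-\frac{\delta n}{8\sqrt j}.
\end{align*}
For nonincreasing $\varphi$, the supremum of $\delta$ over $r$ is $\Delta$.
\end{proof}

\end{document}
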